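\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bav}[1]{\Big\langle #1\Big\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem*{theorem*}{Theorem}

\title{Worst-case unitarity testing for quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Wang, Long and Ying showed that $O(\sqrt d)$ incoherent calls estimate the unitarity of a $d$-dimensional channel to constant precision. This tests whether the channel is unitary on average over its inputs. We determine, up to logarithmic factors, the cost of a worst-case guarantee. The task is to decide whether a trace-preserving channel is unitary or $\epsilon$-far from every unitary channel in diamond norm, for $\epsilon\le 1/8$. We give an ancilla-free incoherent algorithm with $O(d^{3/2}/\epsilon)$ calls, and prove that $\Omega\big(d^{3/2}/(\epsilon\log^9(d/\epsilon))\big)$ incoherent calls are necessary, even with full adaptivity and arbitrary ancillas. The logarithmic loss disappears if the input states are chosen in advance, as they are in our algorithm. The best lower bound we know to follow from earlier work is $\Omega(d/\epsilon)$, which is the complexity with coherent access. In particular, at constant precision and without quantum memory, checking that a device implements \emph{some} unitary is polynomially harder than checking that it implements a \emph{given} one.
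\end{abstract}

\section{Introduction}
A quantum gate can be checked for decoherence without knowing which operation it is meant to perform. Montanaro and de Wolf~\cite{MdW} do this by testing the purity of its Jamio{\l}kowski state. Chen, Wang, Long and Ying~\cite{CWLY} estimate this purity, the \emph{unitarity}, without quantum memory, and show that $\Theta(\sqrt d)$ calls are necessary and sufficient at constant precision. They obtain a test for closeness to a unitary channel in average gate fidelity, and mention average-to-worst-case reductions as a possible further application. The distinction matters, because a gate that destroys a single input direction still has unitarity $1-O(1/d)$.

{\vskip 3pt}
\textbf{Problem statement}. For a trace-preserving channel $\cE$ on $\mathbb C^d$, $d\ge2$, let
\begin{equation}
\dist(\cE):=\min_{U\in\mathbb U_d}\|\cE-\cU\|_\diamond,\qquad \cU(\rho)=U\rho U^\dag .
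\end{equation}
\emph{Worst-case unitarity testing} is the task of accepting if $\dist(\cE)=0$ and rejecting if $\dist(\cE)\ge\epsilon$, each with probability at least $2/3$. Throughout, $0<\epsilon\le1/8$, and the cost of an algorithm is the largest number of calls it may make.

{\vskip 3pt}
\textbf{Coherent/incoherent access}. We use the models of~\cite{ACQ,CCHL,CWLY}. An algorithm with coherent access may keep quantum information between calls. With incoherent access, each experiment prepares a state of the system and an ancilla, calls $\cE$ once, and measures everything with a finite-outcome POVM. Both the state and the POVM may depend on a random seed and on earlier outcomes. We say that the \emph{inputs are chosen in advance} if the states depend only on the seed. The measurements may then still be adaptive.

\subsection{Our results}

\begin{theorem*}[Upper bounds, see Section~\ref{sec:upper}]
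Worst-case unitarity testing can be solved with the following resources.
\begin{itemize}
\item \textbf{Coherent access}. $O(d/\epsilon)$ calls.
\item \textbf{Incoherent access}. $O(d^{3/2}/\epsilon)$ calls, with no ancilla, inputs chosen in advance, and adaptive measurements.
\end{itemize}
\end{theorem*}

Our main result is that the extra factor $\sqrt d$ cannot be avoided, up to logarithms.

\begin{theorem*}[Lower bounds, see Section~\ref{sec:lower}]
Consider worst-case unitarity testing with incoherent access and ancillas of any dimension.
\begin{itemize}
\item \textbf{Inputs chosen in advance}. Every algorithm needs $\Omega(d^{3/2}/\epsilon)$ calls.
\item \textbf{Full adaptivity}. Every algorithm needs $\Omega\big(d^{3/2}/(\epsilon\log^9(d/\epsilon))\big)$ calls.
\end{itemize}
\end{theorem*}

The depolarizing vs unitary problem of~\cite{CWLY} gives a lower bound of $\Omega(\sqrt d)$ for this task. A stronger bound is implicit in work on certification against a \emph{known} unitary~\cite{FFGO,CWZ}. Following Regev and Schiff~\cite{RS}, Chen, Wang and Zhang~\cite[Lemma~3.3]{CWZ} show that $\Omega(d/\epsilon)$ coherent calls are needed to distinguish the identity from a channel that flips the sign of an unknown basis vector with probability $\epsilon/2$. Such a channel is $\epsilon$-far from every unitary, so the bound applies here. We know of no better earlier bound for incoherent access. Other worst-case channel testing problems are studied in~\cite{FFGO,RASDG}, and the related problem of single-copy purity estimation in~\cite{ALL,GHYZ,LLTQL}. Table~\ref{tab} gives a comparison.

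\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
& Coherent access & Incoherent access\\
\hline
A given unitary~\cite{FFGO,CWZ,RS} & $\Theta(d/\epsilon)$ & $\Theta(d/\epsilon^2)$\\
Some unitary: upper bound & $O(d/\epsilon)$ & $O(d^{3/2}/\epsilon)$\ ${}^*$\\
Some unitary: lower bound & $\Omega(d/\epsilon)$~\cite{RS,CWZ} & $\widetilde\Omega(d^{3/2}/\epsilon)$\ ${}^\dag$\\
\hline
\end{tabular}
\caption{Testing in diamond norm. ${}^*$Running the estimator of~\cite{CWLY} at precision $\Theta(\epsilon/d)$ gives $O(d^{5/2}/\epsilon^2)$. ${}^\dag$The tilde hides a factor $\log^{-9}(d/\epsilon)$, which is absent for inputs chosen in advance.}
\label{tab}
\end{table}

\textbf{Applications}. The lower bound limits any attempt to turn incoherent unitarity estimation into a worst-case benchmark. At constant precision, the cost rises from $\sqrt d$ to nearly $d^{3/2}$, whatever statistic is measured. It also shows the value of knowing the target gate. With coherent access, testing for some unitary and testing for a given one have the same complexity. With incoherent access, the former is harder when $\epsilon$ exceeds $d^{-1/2}$ by a sufficiently large polylogarithmic factor, and easier when $\epsilon=o(d^{-1/2})$.

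\subsection{Overview of the techniques}
\textbf{Upper bound}. Suppose a channel has large unitarity but is $\epsilon$-far from unitary. Then a random input loses purity $\Omega(\epsilon/d)$ with constant probability. We detect a purity loss $\theta$ with $O(\sqrt d/\theta)$ copies of the output $\rho$, by learning an approximate top eigenvector $\phi$ and then estimating $\phi^\dag(\rho-\rho^2)\phi$. Measuring along a preliminary estimate is a standard idea in adaptive tomography~\cite{Mahler}.

\textbf{Lower bound}. The hard channel depolarizes a hidden input direction $z$ and then applies a Haar-random unitary. A hidden input direction is also used in~\cite{FFGO}. The permutation inequality of~\cite{CWLY} yields bounds only up to $\sqrt d$ calls, so we instead differentiate the distribution of the measurement record and integrate by parts over the unitary group. This step adapts the spherical score identity and martingale estimate of Li, Liu, Tian, Qin and Lui~\cite{LLTQL}. Liu~\cite{Liu} uses a related interpolation restricted to typical records.

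The main difficulty is to show that an adaptive algorithm cannot steer its inputs towards $z$. We remove the depolarizing events and prove two facts about the remaining process. First, the probability of a record is almost a \emph{harmonic function} of $z$, as long as the inputs on that record have small overlap with $z$. Second, its Hessian at $z=0$ is small in operator norm, by a quadratic matrix inequality. Together, these facts bound the overlap of $z$ with any one direction selected from the record. To control all queried directions at once, we add a second hidden direction, use it as a hint for selecting among them, and exploit the rotation symmetry of the pair. The last step is in the spirit of Fernique's argument~\cite{Fernique}.

\textbf{Discussion}. For fully adaptive algorithms our bounds match only up to a factor $\log^9(d/\epsilon)$. We have not optimized this exponent and do not know whether any such factor is needed.

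\section{Preliminaries}
We write $|X|$ for the Euclidean or Frobenius norm and $\|X\|$ for the operator norm. The symbol $\lesssim$ hides an absolute constant, and $\int\dd U$ is the Haar integral on $\mathbb U_d$. A standard Gaussian vector or matrix has independent complex Gaussian entries with $\E|g_i|^2=1$. For $z\in\mathbb C^d$ we put $\Delta_z=\sum_i\partial_{z_i}\partial_{\bar z_i}$.

Let $\mathfrak J(\cE)$ be the Jamio{\l}kowski state of $\cE$ and $\psi$ a Haar-random unit vector. The unitarity and the purity-preservation index of~\cite{CWLY} are
\[
\mathfrak u(\cE)=\tr\mathfrak J(\cE)^2,\qquad \mathfrak p(\cE)=\E_\psi\tr\cE(\psi\psi^\dag)^2 .
\]
A state with largest eigenvalue $\lambda$ differs from every pure state by at least $2(1-\lambda)$ in trace norm. Hence, for every unit vector $v$,
\begin{equation}\label{eq:far}
\dist(\cE)\ge 2\big(1-\|\cE(vv^\dag)\|\big).
\end{equation}

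\section{Upper bounds}\label{sec:upper}
\subsection{From diamond distance to purity}
For decoherent noise, the diamond distance is known to be linear in the infidelity, up to dimension factors~\cite{KLDF}. We need the following version, which uses the polar decomposition of the leading Kraus operator as in~\cite{CAE}.

\begin{lemma}\label{lem:structure}
Every channel satisfies $\dist(\cE)\le3d(1-\mathfrak u(\cE))$. If $\mathfrak u(\cE)\ge3/4$, then also $\dist(\cE)\le 6d(1-\mathfrak p(\cE))$.
\end{lemma}
\begin{proof}
Let $1-\gamma$ be the largest eigenvalue of $\mathfrak J(\cE)$, so that $\gamma\le1-\mathfrak u$. Take Kraus operators $E_k$ from the spectral decomposition, with $|E_1|^2=d(1-\gamma)$. Then $F=\sum_{k>1}E_k^\dag E_k$ has trace $d\gamma$, and $E_1=U\sqrt{I-F}$ for some unitary $U$. Therefore
\[
\|\cE-\cU\|_\diamond\le2\|E_1-U\|+\|F\|\le3\|F\|\le3d\gamma .
\]
Next, $\mathfrak u\le(1-\gamma)^2+\gamma^2$. The state $\cE(I/d)$ is the sum of $E_1E_1^\dag/d\preceq I/d$ and a positive matrix of trace $\gamma$, so its purity is at most $(1+\gamma)/d+\gamma^2$. The second Haar moment gives
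\[
\mathfrak p=\frac d{d+1}\big(\mathfrak u+\tr\cE(I/d)^2\big)\le1-\frac d{d+1}\Big(\big(2-\tfrac1d\big)\gamma-3\gamma^2\Big).
\]
For $\gamma\le1/4$ this is at most $1-\gamma/2$.
\end{proof}

\subsection{Coherent access}
The SWAP test on two copies of $\mathfrak J(\cE)$ fails with probability $(1-\mathfrak u)/2$~\cite{MdW}. This is zero for a unitary channel, and at least $\epsilon/(6d)$ when $\dist(\cE)\ge\epsilon$, by Lemma~\ref{lem:structure}. Thus $O(d/\epsilon)$ calls suffice.

\subsection{Incoherent access}
Measure $n$ copies of a state $\rho$ in independent Haar-random bases, with outcome vectors $u_1,\dots,u_n$. The \emph{linear estimate} $\hat\rho=\frac1n\sum_i((d+1)u_iu_i^\dag-I)$ is unbiased. Gu\c{t}\u{a}, Kahn, Kueng and Tropp~\cite{GKKT} prove that
\begin{equation}\label{eq:gkkt}
\Pr[\|\hat\rho-\rho\|\ge t]\le2\exp(c_1d-c_2nt^2)\qquad(0<t\le1)
\end{equation}
for absolute constants $c_1,c_2>0$.

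\begin{lemma}\label{lem:purity}
For $0<\theta\le1/d$, $O(\sqrt d/\theta)$ adaptive single-copy measurements distinguish $\tr\rho^2=1$ from $\tr\rho^2\le1-\theta$ with probability at least $0.9$.
\end{lemma}
\begin{proof}
Let $n=\lceil K\sqrt d/\theta\rceil$ for a large constant $K$, so that $d/n\le1/K$. The test has four steps.
\begin{enumerate}
\item Compute a linear estimate from $n$ copies, and let $\phi$ be a top eigenvector.
\item Measure $\{\phi\phi^\dag,I-\phi\phi^\dag\}$ on $n$ copies. Let $\hat b$ be the frequency of the second outcome.
\item Compute fresh linear estimates $\hat\rho_1,\hat\rho_2$ from $n$ copies each. Put $\hat x_i=(I-\phi\phi^\dag)\hat\rho_i\phi$.
\item Accept if and only if $\hat b\le1/8$ and $\hat w:=\hat b(1-\hat b)-\Re\hat x_1^\dag\hat x_2\le\theta/16$.
\end{enumerate}
Put $\gamma=1-\|\rho\|$, $b=1-\phi^\dag\rho\phi$ and $x=(I-\phi\phi^\dag)\rho\phi$. If $\gamma\ge1/4$, then $b\ge1/4$ and the test rejects with probability at least $0.9$. Assume $\gamma<1/4$, so the spectral gap of $\rho$ is at least $1/2$. By \eqref{eq:gkkt} and the Davis--Kahan theorem, with probability $0.99$ the squared overlap of $\phi$ with the top eigenvector of $\rho$ is $1-O(d/n)\ge2/3$. Fix such a $\phi$. Then $b\lesssim\gamma+d/n$ and
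\[
w:=b(1-b)-|x|^2=\phi^\dag(\rho-\rho^2)\phi\ge\gamma/2,
\]
with $w=0$ if $\rho$ is pure. In particular $|x|^2\le b$.

For a unit vector $y\perp\phi$, the third Haar moment gives $\E|(d+1)y^\dag u_iu_i^\dag\phi|^2\le6$. So $\hat x_1$ and $\hat x_2$ have mean $x$ and covariance at most $6I/n$. Consequently
\[
\E(\hat w-w)^2\lesssim\frac bn+\frac d{n^2}\lesssim\frac\gamma n+\frac d{n^2}\lesssim\frac{(\gamma+\theta)^2}K ,
\]
and $|\hat w-w|\le(\gamma+\theta)/16$ with probability $0.99$. A pure state has $\gamma=0$ and $b\lesssim1/K$, so it is accepted with probability at least $0.9$. In the other case $\gamma\ge\theta/2$, and then $\hat w\ge5\theta/32$.
\end{proof}

\begin{theorem}[Upper bound, incoherent access]
Worst-case unitarity testing can be solved with $O(d^{3/2}/\epsilon)$ incoherent calls, no ancilla, and inputs chosen in advance.
\end{theorem}
\begin{proof}
First use the non-adaptive, ancilla-free estimator of~\cite{CWLY} to distinguish $\mathfrak u=1$ from $\mathfrak u<3/4$ with $O(\sqrt d)$ calls. Then draw a constant number of Haar-random inputs $\psi$ and apply Lemma~\ref{lem:purity} to each output, with $\theta=\epsilon/(12d)$. Amplify each test to a small constant error, and accept if all of them accept.

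It remains to treat $\mathfrak u\ge3/4$ and $\dist(\cE)\ge\epsilon$. By Lemma~\ref{lem:structure}, $X=1-\tr\cE(\psi\psi^\dag)^2$ has mean at least $2\theta$. Also $X=\tr(P(\psi\psi^\dag)^{\otimes2})$, where $P=(\cE^\dag)^{\otimes2}(I-\mathrm{SWAP})\succeq0$. The symmetric projectors satisfy $\Pi_4\preceq\Pi_2\otimes\Pi_2$, so
\[
\E X^2\le\frac{(\tr\Pi_2)^2}{\tr\Pi_4}(\E X)^2\le6(\E X)^2 .
\]
By the Paley--Zygmund inequality, each input has $X\ge\theta$ with probability at least $1/24$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
\subsection{Prerequisites}
We use the tree representation of~\cite{CCHL,CWLY} in matrix form.

\begin{definition}[Tree]
A tree of depth $T$ is a finite rooted tree with all leaves at depth $T$. Each internal node carries a $d\times d$ density matrix $\sigma$ and, for each child $o$, a nonzero $d\times d$ matrix $A_o$, such that
\begin{equation}\label{eq:tree}
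\sum_o|\tr(A_oX)|^2=\tr(X\sigma X^\dag)\quad\text{for all }X.
\end{equation}
Under a channel with Kraus operators $E_k$, child $o$ is chosen with probability $\sum_k|\tr(A_oE_k)|^2$.
\end{definition}

Fixing the seed of an algorithm, purifying its inputs and refining its POVMs to rank one gives such a tree. Indeed, if the input vector and the measurement vectors are reshaped into matrices $R$ and $F_o$ with $d$ rows, we may take $\sigma=RR^\dag$ and $A_o=RF_o^\dag$. Equation~\eqref{eq:tree} implies $\sum_oA_oA_o^\dag=d\sigma$.

Now run a tree on a Haar-random unitary $U$. Let $\sigma_t,A_t$ be the matrices met at step $t$, and let $\ell$ be the leaf reached. For almost every $U$, all amplitudes $\tr(A_oU)$ are nonzero. Define
\[
W_t=\frac{A_tU}{\tr(A_tU)},\qquad D_t=W_t-\sigma_t,\qquad S=\sum_tW_t,\qquad C=\sum_t\sigma_t,\qquad\Gamma_t=\sum_{s\le t}D_s,
\]
and $\Gamma=\Gamma_T=S-C$. We write $\av{\cdot}$ for the conditional expectation given $\ell$, and $\E_t$ for the conditional expectation given $U$ and the first $t-1$ outcomes. Polarizing \eqref{eq:tree} gives, for vectors $x,y$ determined by $U$ and these outcomes,
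\begin{equation}\label{eq:moments}
\E_tD_t=0,\qquad\E_t|x^\dag D_ty|^2\le\E_t|x^\dag W_ty|^2=(x^\dag\sigma_tx)|y|^2 .
\end{equation}
In particular $\E_t|D_ty|^2\le|y|^2$ and $\E_t|D_t|^2\le d$. We often bound a bilinear sum of martingale differences over $s\ne t$ by \emph{splitting} it into the parts $s<t$ and $s>t$. Grouped by the later time, each part is a sum of orthogonal terms.

\begin{lemma}[Haar identities]\label{lem:haar}
For every leaf, $\av S$ is positive semidefinite with trace $T$, and
\begin{equation}\label{eq:haar}
\av{SS^\dag}-d\av S=\bav{\sum_{s\ne t}W_sW_t}=\av{S^\dag S}-TI .
\end{equation}
\end{lemma}
\begin{proof}
Let $f(U)=\prod_t\tr(A_tU)$. The leaf has probability $\|f\|^2$, where the norm is that of $L^2(\mathbb U_d)$. On homogeneous polynomials of degree $T$ in the entries of $U$, define $\sX_Jf(U)=\frac{\mathrm d}{\mathrm d\theta}f(Ue^{\theta J})|_{\theta=0}$. This representation is a direct sum of subrepresentations of $(\mathbb C^d)^{\otimes T}$, and Haar invariance gives $\sX_J^\dag=\sX_{J^\dag}$. Thus
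\begin{equation}\label{eq:rep}
[\sX_J,\sX_{J'}]=\sX_{[J,J']},\qquad0\preceq\sX_H\preceq T\|H\|\quad\text{for }H\succeq0 .
\end{equation}
Since $\sX_Jf=\tr(SJ)f$ and $\tr W_t=1$, the first claim follows.

Fix a unit vector $u$ and let $J_k=e_ku^\dag$. Then $\sum_k\|\sX_{J_k}f\|^2=\|f\|^2u^\dag\av{SS^\dag}u$. The product rule gives
\[
\sum_k\sX_{J_k^\dag}\sX_{J_k}f=u^\dag\Big(dS+\sum_{s\ne t}W_sW_t\Big)u\cdot f,
\]
and pairing with $f$ proves the first equality. For the second, use $\sum_k\|\sX_{J_k^\dag}f\|^2=\|f\|^2u^\dag\av{S^\dag S}u$ and $\sum_k[J_k^\dag,J_k]=duu^\dag-I$.
\end{proof}

\subsection{Inputs chosen in advance}
\begin{theorem}[Lower bound, inputs chosen in advance]
An incoherent algorithm for worst-case unitarity testing whose inputs are chosen in advance needs $\Omega(d^{3/2}/\epsilon)$ calls, even with ancillas and adaptive measurements.
\end{theorem}
\begin{proof}
For a unit vector $v$, consider the Lindbladian
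\[
\mathcal L(\rho)=(v^\dag\rho v)\,I/d-\tfrac12(vv^\dag\rho+\rho vv^\dag)
\]
and the channels $\cU\circ e^{\theta\mathcal L}$ for $0\le\theta\le2\epsilon$. The map $e^{\theta\mathcal L}$ multiplies $v^\dag\rho v$ by $e^{-\theta(1-1/d)}$, and this number is the largest eigenvalue of $e^{\theta\mathcal L}(vv^\dag)$. By \eqref{eq:far}, the channel at $\theta=2\epsilon$ is $\epsilon$-far from unitary.

Fix the seed and $v$, and let $P_\theta$ be the leaf distribution averaged over Haar-random $U$. Absorb $e^{\theta\mathcal L}$ into the tree: if its Kraus operators are $F_k$, replace each child $o$ by children with the nonzero matrices $F_kA_o$, and replace $\sigma$ by $e^{\theta\mathcal L}(\sigma)$. In this refined tree, each $\sigma_t$ is still deterministic, and $m=\sum_tv^\dag\sigma_tv$ is at most its original value $m_0$. Differentiating one call at a time gives, in the refined tree,
\[
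\sum_\ell|\partial_\theta P_\theta(\ell)|\le\frac1d\,\E\Big|v^\dag\bav{\sum_tW_tW_t^\dag-dS}v\Big| .
\]
By \eqref{eq:haar}, the conditional expectation equals $\av{\sum_{s\ne t}W_s(W_t-W_t^\dag)}$. The matrix $C$ is determined by the leaf, so $\av{C(S-S^\dag)}=0$. The conditional expectation is therefore
\begin{equation}\label{eq:three}
\bav{\sum_{s\ne t}D_sD_t-\sum_{s\ne t}D_sD_t^\dag-\sum_t\sigma_t(D_t-D_t^\dag)} .
\end{equation}
We bound the $(v,v)$ entry of each sum using \eqref{eq:moments}. The vector $y=\Gamma_{t-1}^\dag v$ satisfies $\E yy^\dag\preceq mI$. Because $\sigma_t$ is deterministic,
\[
\E|v^\dag\Gamma_{t-1}D_tv|^2\le\E\,y^\dag\sigma_ty\le m .
\]
Also $\E|v^\dag D_t\Gamma_{t-1}v|^2\le(v^\dag\sigma_tv)T$ and $\E|v^\dag D_ty|^2\le(v^\dag\sigma_tv)dm$. By splitting, the three sums in \eqref{eq:three} have second moments $O(Tm)$, $O(dm^2)$ and $O(m)$. Hence
\[
\sum_\ell|P_{2\epsilon}(\ell)-P_0(\ell)|\lesssim\frac\epsilon d\big(\sqrt{Tm_0}+\sqrt d\,m_0\big).
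\]
For Haar-random $v$ we have $\E m_0=T/d$, so the right side has mean $O(\epsilon T/d^{3/2})$. This holds for every seed, and a successful tester needs it to be $\Omega(1)$.
\end{proof}

\subsection{Fully adaptive algorithms}
An adaptive algorithm might align $\sigma_t$ with $y$ or with $v$, and either would break the proof above. We need a different argument. Its first ingredient says that a Haar-random unitary hides noise whose outcome distribution is independent of $U$, even if the noise is chosen adaptively.

\begin{lemma}[Hidden noise]\label{lem:noise}
Let $T\ge d$ and $r\ge\max\{2,\log_2d\}$. At each node of a tree, choose child $o$ with probability
\[
p_o(U)=\alpha|\tr(A_oU)|^2+c_o,\qquad\alpha>0,\quad c_o\ge0,\quad\alpha+\sum_oc_o=1,
\]
and put $\bar p_o=\alpha|A_o|^2/d+c_o$. Let $n_o$ be vectors in a real Euclidean space, with sum $n$. The data $\alpha,c_o,n_o$ may depend on the node but not on $U$. Call a node \emph{admissible} if $d\sum_o|n_o|^r/\bar p_o^{\,r-1}\le\Lambda^r$. Then
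\[
\sum_\ell\Big|\int\sum_t\big(n_o-n\,p_o\big)_t\prod_{s\ne t}(p_o)_s\dd U\Big|\lesssim\frac{\Lambda T}{\sqrt d},
\]
where $(\cdot)_t$ is evaluated at step $t$ of the path to $\ell$, and $\ell$ ranges over leaves whose paths contain only admissible nodes.
\end{lemma}
\begin{proof}
Set $n_o=0$ at the other nodes, so that all nodes are admissible. Let $\lambda_o=n_o/\bar p_o$. If $0\le w_o\le d^2\bar p_o$ and $\sum_ow_o\le1$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_ow_o|\lambda_o|^2\le d^{2/r}\Lambda^2\le4\Lambda^2 .
\end{equation}
Let $\nabla$ collect the derivatives along $Ue^{i\theta H}$, where $H$ runs over an orthonormal basis of Hermitian matrices. Since $\sum_HH^2=dI$, we have $\operatorname{div}\nabla p_o=2d(\bar p_o-p_o)$. Put $\varphi=\sum_o\lambda_op_o$ and $V_o=\lambda_o\otimes\nabla p_o-p_o\nabla\varphi$. Then $\operatorname{div}\nabla\varphi=2d(n-\varphi)$, and so
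\[
n_o-np_o=\frac1{2d}\big(\operatorname{div}V_o+\nabla\varphi\cdot\nabla p_o\big)+(\lambda_o-\varphi)p_o .
\]
Let $g=\nabla p_o/p_o$ and $k=V_o/p_o$. After integration by parts, the quantity to be bounded is at most
\begin{equation}\label{eq:noise}
\E\Big|-\frac1{2d}\sum_{s\ne t}k_t\cdot g_s+\frac1{2d}\sum_t\nabla\varphi_t\cdot g_t+\sum_t(\lambda_t-\varphi_t)\Big| .
\end{equation}
Given $U$, the sequences $g_t$, $k_t=\lambda_t\otimes g_t-\E_t[\lambda_t\otimes g_t]$ and $\lambda_t-\varphi_t$ are martingale differences. For a unit Hermitian direction $H$ we have $p_o(g\cdot H)^2\le4\alpha|\tr(A_oUH)|^2$. Summing over the basis gives $p_o|g|^2\le4d\bar p_o$. Apply \eqref{eq:holder} with the weights $\alpha|\tr(A_oUH)|^2$, $\bar p_o$ and $p_o$ to obtain
\[
\E_t(g_t\cdot H)^2\le4,\quad\E_t|g_t|^2\le4d,\quad\E_t|k_t\cdot H|^2\lesssim\Lambda^2,\quad\E_t|k_t|^2\lesssim d\Lambda^2,\quad\E_t|\lambda_t|^2\lesssim\Lambda^2 .
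\]
By splitting, the first sum in \eqref{eq:noise} has second moment $O(T^2d\Lambda^2)$. Cauchy--Schwarz gives $|\nabla\varphi_t|^2\le4\E_t|\lambda_t|^2$, so the other two sums have second moment $O(T\Lambda^2)$. Finally, $\sqrt T\le T/\sqrt d$.
\end{proof}

We now define the hard instance. For a matrix $Z$ with $d$ rows, let $M_Z=(I+ZZ^\dag)^{-1/2}$.

\begin{problem}[Hidden defect vs unitary channel]\label{prob}
Let $U$ be Haar-random and $z=\sqrt{2\epsilon/d}\,\zeta$, where $\zeta$ is an independent standard Gaussian vector. Distinguish $\cU$ from
\[
\cE_{U,z}(\rho)=UM_z\rho M_zU^\dag+\frac{z^\dag\rho z}{1+|z|^2}\cdot\frac Id .
\]
\end{problem}

\begin{theorem}[Lower bound, full adaptivity]\label{thm:main}
Every incoherent algorithm for worst-case unitarity testing needs $\Omega\big(d^{3/2}/(\epsilon\log^9(d/\epsilon))\big)$ calls.
\end{theorem}
\begin{proof}
The channel $\rho\mapsto(1-\epsilon)\rho+\epsilon\tr(\rho)I/d$ is $\epsilon$-far from unitary and within $2\epsilon$ of the identity. This gives a lower bound of $\Omega(1/\epsilon)$, which settles bounded $d$. We therefore assume that $d$ is large. Every $o(\cdot)$ below refers to $d\to\infty$ and is uniform in $\epsilon$, the tree and the index $j$.

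\medskip\noindent\textbf{Parameters}. Let $K$ be a large absolute constant, fixed in the proof of Lemma~\ref{lem:key}. Implied constants will not depend on $K$ once $d$ is large enough. Put
\begin{gather*}
L=\lceil\log_2(d/\epsilon)\rceil,\qquad q=4L,\qquad r=20L,\qquad Y=Kr^3,\qquad\delta=e^{-r},\\
T=\Big\lfloor\frac{d^{3/2}}{\epsilon Y^3}\Big\rfloor,\qquad\eta=\frac{\epsilon TY}{d^{3/2}},\qquad\tau_j=2^{-j}\frac{2\epsilon}d\quad(0\le j\le q).
\end{gather*}
Then $d\le T\le2^{3L/2}$ and
\begin{equation}\label{eq:params}
1+Td\le2^r,\qquad\eta\le Y^{-2}=o(1),\qquad T^2Y^42^{-q}=o(1),\qquad q2^qY^2\sqrt\delta=o(1).
\end{equation}
With probability $1-o(1)$ we have $\epsilon\le|z|^2\le1$. In that case $\dist(\cE_{U,z})\ge\epsilon$, by \eqref{eq:far} with $v=z/|z|$. So it suffices to show that every tree of depth $T$ has advantage $o(1)$ in Problem~\ref{prob}.

\medskip\noindent\textbf{A norm that measures overlap}. To each leaf $\ell$ we attach a list of weighted density matrices $(\alpha_i,\omega_i)$. It contains $(1,I/d)$. It also contains $(|A_o|^2,A_oA_o^\dag/|A_o|^2)$ for every child $o$, observed or not, of every internal node on the path to $\ell$. The total weight is $1+Td$. For $Z$ with one or two columns, define the norm
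\[
N(Z)=N_\ell(Z)=\Big(\sum_i\alpha_i(\tr Z^\dag\omega_iZ)^r\Big)^{1/(2r)} .
\]
It satisfies
\begin{equation}\label{eq:N}
|Z|^2/d\le N(Z)^2\le2|Z|^2,\qquad N(ZV)\le N(Z)\|V\|,\qquad N(z_1,z_2)^2\le N(z_1)^2+N(z_2)^2 .
\end{equation}
For a fixed leaf and a standard Gaussian $g$, each $\tr g^\dag\omega_ig$ is a weighted sum of unit exponential variables with total weight at most $2$. Hence $\E N(g)^{2r}\le4^rr!$, and
\begin{equation}\label{eq:gauss}
\Pr[N(g)^2>12r]\le\delta .
\end{equation}

\medskip\noindent\textbf{Filtering}. For a positive definite $M$, the tree \emph{filtered by $M$} has matrices
\[
\tilde A_o=MA_o/\sqrt{\tr(M^2\sigma)},\qquad\tilde\sigma=M\sigma M/\tr(M^2\sigma).
\]
It again satisfies \eqref{eq:tree}. Let $h_\ell(Z)$ be the probability of $\ell$ when the tree filtered by $M_Z$ is run on a Haar-random unitary. Let $\pi_j$ be the law of $(\ell,\zeta)$, where $\zeta$ is a standard Gaussian vector and $\ell$ is drawn from $h(\sqrt{\tau_j}\,\zeta)$. Call $(\ell,\zeta)$ \emph{good} if $N_\ell(\zeta)^2\le Y$. The next lemma is the core of the argument, and we prove it in Section~\ref{sec:key}.

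\begin{lemma}\label{lem:key}
For every tree of depth $T$, $\pi_0(\textup{good})=1-o(1)$. Moreover, the law of $\ell$ under $\pi_0$ is within $o(1)$ of $h(0)$ in total variation.
\end{lemma}

\noindent\textbf{Final step}. It remains to restore the depolarizing term. Fix $z$ with $|z|\le1$ and filter by $M_z$. At each node put
\[
b_o=\frac{z^\dag A_oA_o^\dag z}{d(1+|z|^2)},\qquad b=\sum_ob_o=1-\tr(M_z^2\sigma)\le\frac12,\qquad p_o^\theta=(1-\theta b)|\tr(\tilde A_oU)|^2+\theta b_o .
\]
At $\theta=0$ this is the filtered tree run on $U$. At $\theta=1$ it is the original tree run on $\cE_{U,z}$. With $n_o=b_o/(1-\theta b)$ and $n=\sum_on_o$, we have $\partial_\theta p_o^\theta=n_o-np_o^\theta$.

Since $n_o\le2b_o$ and $\bar p_o^{\,\theta}\ge|A_o|^2/(2d)$, all nodes on the path to a leaf with $N_\ell(z)^2\le\tau_0Y$ are admissible for $\Lambda=4\tau_0Y$. Integrate Lemma~\ref{lem:noise} over $\theta\in[0,1]$. On these leaves, the true distribution and $h(z)$ differ in $\ell_1$ norm by $O(\tau_0YT/\sqrt d)=O(\eta)$. By Lemma~\ref{lem:key}, the two leaf distributions in Problem~\ref{prob} are therefore within $o(1)$ of each other.
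\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}
We first record some properties of filtering. We have
\begin{equation}\label{eq:h}
h_\ell(Z)=\int\Phi_\ell(UM)\dd U,\qquad\Phi_\ell(X)=\prod_t\frac{|\tr(A_tX)|^2}{\tr(X\sigma_tX^\dag)},
\end{equation}
for any $M$ with $M^\dag M=(I+ZZ^\dag)^{-1}$. A tilde marks the objects of a filtered tree. Filtering by $M$ gives $\tilde\Phi(X)=\Phi(XM)$. In particular, filtering by $M_{z_1}$ gives
\begin{equation}\label{eq:absorb}
h(z_1,z_2)=\tilde h(M_{z_1}z_2).
\end{equation}
Suppose $I/\kappa\preceq M^2\preceq I$. Then filtering changes each weight $\alpha_i$ by a factor in $[1/\kappa,\kappa]$, and $x^\dag\tilde\omega_ix$ lies between $1$ and $\kappa$ times $(Mx)^\dag\omega_i(Mx)$. Hence
\begin{equation}\label{eq:Nfilter}
\kappa^{-1}N(Mx)^2\le\tilde N(x)^2\le\kappa^2N(Mx)^2 .
\end{equation}
Finally, let $H=\log(I+ZZ^\dag)$ and let $f$ be as in Lemma~\ref{lem:haar}. Then $h_\ell(Z)=\|e^{-\sX_H/2}f\|^2/\prod_t\tr(e^{-H}\sigma_t)$. By \eqref{eq:rep},
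\begin{align}
h_\ell(Z)&\le(1+|Z|^2)^Th_\ell(0),\label{eq:crude}\\
h_\ell(z)&=h_\ell(0)\big(1-z^\dag\av\Gamma z+O(T^2|z|^4)\big)\qquad\text{if }T|z|^2\le1.\label{eq:taylor}
\end{align}

\medskip\noindent\textbf{Step 1: the Hessian at the origin}. The obvious bound on $\E\|\av\Gamma\|$ is $\sqrt{Td}$, which is too weak at constant $\epsilon$. The Haar identities give a better one.

\begin{lemma}\label{lem:op}
For every tree of depth $T\ge d$, $\E\|\av\Gamma\|\lesssim d+(T\sqrt d)^{1/2}$.
\end{lemma}
\begin{proof}
Put $Q=\av{\Gamma\Gamma^\dag}-dC$. Since $\av S$ is Hermitian, \eqref{eq:haar} gives $\av{\Gamma\Gamma^\dag-\Gamma^\dag\Gamma}=d\av S-TI$. Therefore
\[
Q+TI=\av{\Gamma^\dag\Gamma}+d\av\Gamma\succeq\av\Gamma^2+d\av\Gamma .
\]
Every eigenvalue $x$ of $\av\Gamma$ thus satisfies $x^2+dx\le|Q|+T$, so $|x|\le d+\sqrt{|Q|+T}$. It suffices to show $\E|Q|\lesssim T\sqrt d$. Write
\[
\Gamma\Gamma^\dag-dC=\sum_t(W_tW_t^\dag-d\sigma_t)+\sum_{s\ne t}D_sD_t^\dag-\sum_t(D_t\sigma_t+\sigma_tD_t^\dag+\sigma_t^2).
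\]
The last sum has expected norm $O(T\sqrt d)$ by the triangle inequality. So does the middle sum, by splitting and $\E|D_t\Gamma_{t-1}^\dag|^2\le\E|\Gamma_{t-1}|^2\le Td$. For the conditional expectation of the first sum, apply Lemma~\ref{lem:noise} with $\alpha=1$, the Hermitian matrices $n_o=A_oA_o^\dag/d$ and $\Lambda=2$, and multiply by $d$.
\end{proof}

\noindent\textbf{Step 2: the leaf probabilities are almost harmonic}.

\begin{lemma}\label{lem:harm}
Let $Z$ have at most two columns, and let $z$ be one of them. For every $\Lambda>0$,
\[
\sum_{\ell:\,N_\ell(Z)^2\le\Lambda}|\Delta_zh_\ell(Z)|\lesssim(1+|Z|^2)^2\Lambda T\sqrt d .
\]
\end{lemma}
\begin{proof}
Put $R=I+ZZ^\dag$, $B=R^{-1}$ and $M=B^{1/2}$. The integral in \eqref{eq:h} defines a smooth function $F$ of the positive definite matrix $(M^\dag M)^{-1}$, with $F(R)=h_\ell(Z)$. Let $F'$ be its derivative at $R$. Since $F$ is invariant under scaling, $F'[I]=-F'[ZZ^\dag]$.

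For small $\xi\in\mathbb C^d$, let $M_\xi=M(I-\xi z^\dag B)^{-1}$. This matrix is holomorphic in $\xi$, and
\[
(M_\xi^\dag M_\xi)^{-1}=\big(R-zz^\dag+(z-\xi)(z-\xi)^\dag\big)-(1-z^\dag Bz)\,\xi\xi^\dag .
\]
Taking the Laplacian at $\xi=0$ gives
\begin{equation}\label{eq:lap}
\Delta_zh_\ell(Z)=\int\Delta_\xi\Phi_\ell(UM_\xi)\big|_{\xi=0}\dd U-(1-z^\dag Bz)\,F'[ZZ^\dag],
\end{equation}
where $0\le z^\dag Bz\le1$. For the rest of this proof, $\sigma_t$, $W_t$, $D_t$, $\Gamma$ and all expectations refer to the tree filtered by $M$.

Let $\Lambda'=(1+|Z|^2)^2\Lambda$. For each column $z_i$ put $c_i=Mz_i$. Since $Mc_i=Z(I+Z^\dag Z)^{-1}e_i$, equations \eqref{eq:N} and \eqref{eq:Nfilter} give $\tilde N_\ell(c_i)^2\le\Lambda'$ for every leaf in the sum. We may assume that such a leaf exists, so $|c_i|^2\le d\Lambda'$. For each $i$, the nodes on the path to such a leaf are admissible in Lemma~\ref{lem:noise}, with $\alpha=1$, $n_o=c_i^\dag\tilde A_o\tilde A_o^\dag c_i/d$ and bound $\Lambda'$. In particular they satisfy $c_i^\dag\sigma_tc_i\le\Lambda'$. In the sums below we delete all terms that involve a node not admissible for every $i$. This changes nothing on the relevant leaves, and it preserves martingale differences.

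We have $F'[z_iz_i^\dag]=-h_\ell(Z)\av{\Re c_i^\dag\Gamma c_i}$, and \eqref{eq:moments} gives $\E_t|c_i^\dag D_tc_i|\le\Lambda'\sqrt d$. So the last term of \eqref{eq:lap} contributes $O(\Lambda'T\sqrt d)$ in total.

For the first term, let $c=Mz$ and $\mu_t=c^\dag\sigma_tc$. Then $\Phi_\ell(UM_\xi)=\tilde\Phi_\ell(U(I-M\xi c^\dag)^{-1})$. The logarithms of the numerators of $\tilde\Phi_\ell$ are pluriharmonic in $\xi$. Differentiating at $\xi=0$ therefore gives
\begin{align*}
\frac{\Delta_\xi\Phi_\ell(UM_\xi)}{\Phi_\ell(UM)}&=c^\dag\Gamma B\Gamma^\dag c-\sum_t\big(\mu_t\tr B-c^\dag\sigma_tB\sigma_tc\big)\\
&=\sum_tc^\dag(W_tW_t^\dag-d\sigma_t)c+\sum_{s\ne t}c^\dag D_sBD_t^\dag c+\sum_t\varrho_t,
\end{align*}
where
\[
\varrho_t=\mu_t\tr(I-B)-c^\dag W_t(I-B)W_t^\dag c-2\Re c^\dag D_tB\sigma_tc .
\]
Since $0\preceq B\preceq I$ and $\tr(I-B)\le2$, equation \eqref{eq:moments} gives $\E_t|\varrho_t|\le6\mu_t\le6\Lambda'$. By splitting, the middle sum has second moment $O(T^2d\Lambda'^2)$. By Lemma~\ref{lem:noise}, the first sum contributes $O(d\cdot\Lambda'T/\sqrt d)$ after integration over $U$.
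\end{proof}

\noindent\textbf{Step 3: halving the variance}. Let $\pi_{a,b}$ be the law of $(\ell,\zeta)$, where $\zeta=(\zeta_1,\zeta_2)$ is a standard Gaussian $d\times2$ matrix and $\ell$ is drawn from $h(\sqrt a\,\zeta_1,\sqrt b\,\zeta_2)$. For $\mathcal I\subseteq\{1,2\}$, let $\cO_{\mathcal I}$ be the Markov kernel that keeps $\ell$ and replaces $\zeta_i$ by $(\zeta_i+g_i)/\sqrt2$ for $i\in\mathcal I$, with fresh standard Gaussians $g_i$. We write $\cO$ when there is only one column.

\begin{lemma}\label{lem:halve}
Let $a_1,a_2\le\tau_j$. Put $a_i'=a_i/2$ for $i\in\mathcal I$, and $a_i'=a_i$ otherwise. On the set where $N(\sqrt{a_1'}\,\zeta_1,\sqrt{a_2'}\,\zeta_2)^2\le2\tau_jY$, the signed measure $\pi_{a_1',a_2'}-\pi_{a_1,a_2}\cO_{\mathcal I}$ has total variation
\[
O\Big(4^{-j}\eta\sum_{i\in\mathcal I}a_i/\tau_j\Big).
\]
\end{lemma}
\begin{proof}
Let $Z_0=(\sqrt{a_1'}\,\zeta_1,\sqrt{a_2'}\,\zeta_2)$. Obtain $Z_u$ by adding $\sqrt{ua_i/2}\,g_i$ to each column $i\in\mathcal I$. The kernel is reversible for the Gaussian measure. So, relative to that measure, the two laws have densities $h_\ell(Z_0)$ and $\E_gh_\ell(Z_1)$. The heat equation gives
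\[
\E_gh_\ell(Z_1)-h_\ell(Z_0)=\sum_{i\in\mathcal I}\frac{a_i}2\int_0^1\E_g\,\Delta_{z_i}h_\ell(Z_u)\dd u .
\]
This is valid because $h$ is bounded and its Laplacians grow polynomially, by Lemma~\ref{lem:harm}.

Given $Z_u$, each column $i\in\mathcal I$ of $Z_0$ equals that of $Z_u$ divided by $1+u$, plus Gaussian noise of variance at most $\tau_j/4$ per entry. Suppose $N_\ell(Z_u)^2>16\tau_jY$. Then \eqref{eq:N} and \eqref{eq:gauss} show that $N_\ell(Z_0)^2\le2\tau_jY$ has conditional probability at most $\delta$. Apply Lemma~\ref{lem:harm} with $\Lambda=2|Z_u|^2$ to these leaves, and with $\Lambda=16\tau_jY$ to the others. The total variation is at most a constant times
\[
\sum_{i\in\mathcal I}a_iT\sqrt d\,\max_u\E\big[(1+|Z_u|^2)^2(\tau_jY+\delta|Z_u|^2)\big]\lesssim\sum_{i\in\mathcal I}a_i\tau_jYT\sqrt d .
\]
Here we used $d\tau_j\le1$ and $d\delta\le1$. Finally, $\tau_j^2YT\sqrt d\le4^{-j}\eta$.
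\end{proof}

By \eqref{eq:gauss}, a column with $N(\zeta_i)^2\le Y$ keeps this property under the kernel, except with probability $\delta$. This lets us remove a column altogether.

\begin{lemma}\label{lem:remove}
Let $a\le\tau_j$, and let $\mathcal A$ be an event determined by $(\ell,\zeta_1)$ on which $aN(\zeta_1)^2\le\tau_jY$. Then
\[
\pi_{a,\tau_j}\big(\mathcal A\cap\{N(\zeta_2)^2\le Y\}\big)\le\pi_{a,0}(\mathcal A)+o(2^{-j}).
\]
\end{lemma}
\begin{proof}
Halve the second variance $q$ times, down to $b=2^{-q}\tau_j$. By Lemma~\ref{lem:halve} and the preceding remark, the event on the left loses probability $O(4^{-j}\eta+q\delta)$ in total. By \eqref{eq:absorb} and \eqref{eq:crude},
\[
\pi_{a,b}(\mathcal A)\le\pi_{a,0}(\mathcal A)\,\E(1+b|\zeta_2|^2)^T\le\pi_{a,0}(\mathcal A)+O(T2^{-q-j}).
\]
All the errors are $o(2^{-j})$ by \eqref{eq:params}.
\end{proof}

\noindent\textbf{Step 4: the overlap with one selected direction}. Define
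\[
\beta=\sup_{\text{trees of depth }T}\ \max_{0\le j\le q}\ 2^j\,\pi_j(\text{not good}).
\]
The supremum includes all filtered trees, and it is at most $2^q$. Our goal is to prove $\beta=o(1)$.

\begin{lemma}\label{lem:one}
Suppose each leaf carries a matrix $\Omega_\ell\succeq0$ with $\tr\Omega_\ell\le1$ and $x^\dag\Omega_\ell x\le YN_\ell(x)^2$ for all $x$. Put $G(\ell,\zeta)=\zeta^\dag\Omega_\ell\zeta$. Then, for $0\le j\le q$,
\[
\int_{\textup{good}}(G-4r)_+\dd\pi_j\lesssim2^{-j}(1+q\beta).
\]
\end{lemma}
\begin{proof}
A superscript $\circ$ denotes restriction to the good set, on which $G\le Y^2$. Put $\nu_0=\pi_0^\circ$ and $e_0=0$. For $i\ge1$, put
\[
\nu_i=\big((\pi_{i-1}-\pi_{i-1}^\circ)\cO\big)^\circ,\qquad e_i=\pi_i^\circ-\pi_{i-1}^\circ\cO-\nu_i .
\]
Thus $\nu_i\ge0$ is the mass that enters the good set at step $i$, and
\begin{equation}\label{eq:duhamel}
\pi_j^\circ=\sum_{i\le j}(\nu_i+e_i)\cO^{j-i},\qquad\sum_{i\le q}2^i\int\dd\nu_i\le1+2q\beta .
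\end{equation}
The signed measure $e_i$ has two parts. One is the error $(\pi_i-\pi_{i-1}\cO)^\circ$ from Lemma~\ref{lem:halve}. The other is the mass that leaves the good set, which is at most $\delta$ and on which $G\le Y^2+g^\dag\Omega_\ell g$. By Cauchy--Schwarz and \eqref{eq:params},
\begin{equation}\label{eq:errors}
\sum_{i\le q}2^i\int(1+G)\dd|e_i|\lesssim\sum_{i\le q}2^iY^2\big(4^{-i}\eta+\sqrt\delta\big)\lesssim1 .
\end{equation}

Let $G_0=G-\tr\Omega_\ell$, so that $\cO G_0=G_0/2$. We evaluate its integral at the smallest scale, where good points satisfy $\tau_q|\zeta|^2\le2^{-q}Y$. By \eqref{eq:taylor},
\[
\int G_0\dd\pi_q^\circ=\E\big[\mathbf 1_{\text{good}}\,G_0\,(1-\tau_q\zeta^\dag\av\Gamma\zeta)\big]+O(T^2Y^44^{-q}),
\]
where on the right $\ell\sim h(0)$ and $\zeta$ are independent. Since $\|\av\Gamma\|\le T$, dropping the indicator costs $O(\sqrt\delta)$. The Gaussian integral is then $-\tau_q\E\tr(\Omega_\ell\av\Gamma)$. By Lemma~\ref{lem:op}, \eqref{eq:params} and $T\sqrt d\le d^2/\epsilon$,
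\[
2^q\Big|\int G_0\dd\pi_q^\circ\Big|\le\tau_0\,\E\|\av\Gamma\|+o(1)\lesssim1 .
\]
On the other hand, \eqref{eq:duhamel} gives $2^q\int G_0\dd\pi_q^\circ=\sum_{i\le q}2^i\int G_0\dd(\nu_i+e_i)$. Using $G\le G_0+1$, \eqref{eq:duhamel} and \eqref{eq:errors}, we conclude that
\begin{equation}\label{eq:inflow}
\sum_{i\le q}2^i\int G\dd(\nu_i+|e_i|)\lesssim1+q\beta .
\end{equation}

After $n$ applications of $\cO$, the vector $\zeta$ becomes $2^{-n/2}\zeta+\sqrt{1-2^{-n}}\,g$. Also $\E\exp(g^\dag\Omega_\ell g/2)\le2$. Hence
\[
\cO^n(G-4r)_+\le2^{1-n}G+2\,\E(g^\dag\Omega_\ell g-2r)_+\le2^{1-n}G+4\delta .
\]
Substitute this into \eqref{eq:duhamel}, and use \eqref{eq:inflow} and $q\delta\le2^{-q}$.
\end{proof}

\noindent\textbf{Step 5: a second direction as a hint}. For a leaf $\ell$ and a vector $x\ne0$, define
\[
\Omega(x)=N(x)^{2-2r}\sum_i\alpha_i(x^\dag\omega_ix)^{r-1}\omega_i .
\]
This matrix favors the queried directions that overlap with $x$. H\"older's inequality gives $\tr\Omega(x)\le2$ and $y^\dag\Omega(x)y\le N(y)^2$ for all $y$.

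\begin{lemma}\label{lem:rotate}
Let $\zeta$ be a $d\times2$ matrix of rank two, and let $(x,y)=\zeta V$ for a Haar-random $V\in\mathbb U_2$. Then $\E_V\,y^\dag\Omega(x)y\ge N(\zeta)^2/(4r^2)$.
\end{lemma}
\begin{proof}
Let $a_i$ be the larger eigenvalue of $\zeta^\dag\omega_i\zeta$, which is at least half its trace. Let $u_i$ be the squared overlap of a corresponding unit eigenvector with the first column of $V$. Then $u_i$ is uniform on $[0,1]$, and
\[
a_iu_i\le x^\dag\omega_ix\le a_i,\qquad y^\dag\omega_iy\ge a_i(1-u_i).
\]
Thus $N(x)^{2r}\le\sum_i\alpha_ia_i^r$. Since $\E u_i^{r-1}(1-u_i)=1/(r(r+1))$, the expectation is at least
\[
\frac{(\sum_i\alpha_ia_i^r)^{1/r}}{r(r+1)}\ge\frac{N(\zeta)^2}{2r(r+1)} .\qedhere
\]
\end{proof}

Let $Y'=Y/45$. Under $\pi_{\tau_j,\tau_j}$, consider the shell
\[
\mathcal S_j=\{Y'<N(\zeta)^2\le9Y',\ \tau_j|\zeta|^2\le1\}.
\]
Both the law and the shell are invariant under $\zeta\mapsto\zeta V$, because $h(Z)$ depends only on $ZZ^\dag$. By Lemma~\ref{lem:rotate},
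\begin{equation}\label{eq:shell}
\Big(\frac{Y'}{16r^2}-4r\Big)\pi_{\tau_j,\tau_j}(\mathcal S_j)\le\int_{\mathcal S_j}\Big(\tfrac14\zeta_2^\dag\Omega(\zeta_1)\zeta_2-4r\Big)_+\dd\pi_{\tau_j,\tau_j}.
\end{equation}
Write $z_i=\sqrt{\tau_j}\,\zeta_i$. Condition on a value $\zeta_1\neq0$ with $|z_1|\le1$, filter the tree by $M=M_{z_1}$, and put $x=M\zeta_2$. We check that Lemma~\ref{lem:one} for the filtered tree bounds the right side of \eqref{eq:shell}.
\begin{enumerate}
\item The density of $x$ is at most $\det M^{-2}\le2$ times the standard Gaussian density. By \eqref{eq:absorb}, the conditional law of $(\ell,x)$ is therefore at most $2\tilde\pi_j$.
\item On $\mathcal S_j$ we have $|z_1^\dag z_2|\le1/2$, and $Mx=\zeta_2-\zeta_1\,z_1^\dag z_2/(1+|z_1|^2)$. By \eqref{eq:N} and \eqref{eq:Nfilter}, $\tilde N(x)^2\le5N(\zeta)^2\le Y$. So $(\ell,x)$ is good for the filtered tree.
\item Put $\tilde\Omega_\ell=\frac14M^{-1}\Omega(\zeta_1)M^{-1}$ if $N_\ell(\zeta_1)^2\le9Y'$, and $\tilde\Omega_\ell=0$ otherwise. Its trace is at most $1$, and $x^\dag\tilde\Omega_\ell x=\frac14\zeta_2^\dag\Omega(\zeta_1)\zeta_2$ on $\mathcal S_j$. For any $y$ we have $M^{-1}y=My+z_1(z_1^\dag My)$, so \eqref{eq:N} and $d\tau_j\le1$ give $N(M^{-1}y)\le(1+N(\zeta_1))N(My)$. Hence
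\[
y^\dag\tilde\Omega_\ell y\le\tfrac12\big(1+3\sqrt{Y'}\big)^2\tilde N(y)^2\le Y\tilde N(y)^2 .
\]
\end{enumerate}
For $K$ large we have $Y'/(16r^2)\ge8r$. So \eqref{eq:shell} and Lemma~\ref{lem:one} give
\begin{equation}\label{eq:shell2}
\pi_{\tau_j,\tau_j}(\mathcal S_j)\lesssim\frac{r^2}Y\,2^{-j}(1+q\beta).
\end{equation}

\noindent\textbf{Step 6: closing the recursion}. Let $b_j=\pi_{\tau_j,\tau_j}(N(\zeta)^2>Y')$. By \eqref{eq:gauss}, the kernel $\cO_{\{1,2\}}$ moves a point with $N^2>9Y'$ into $\{N^2\le Y'\}$ with probability at most $\delta$. By Chebyshev's inequality, $\Pr[\tau_j|\zeta|^2>1]\le4^{-j}/d$. Lemma~\ref{lem:halve} therefore gives, for $j<q$,
\[
1-b_{j+1}\le1-b_j+\pi_{\tau_j,\tau_j}(\mathcal S_j)+\delta+O\big(4^{-j}(\eta+1/d)\big).
\]
At the smallest scale, $b_q\lesssim\sqrt\delta$ by \eqref{eq:crude}, \eqref{eq:gauss} and Cauchy--Schwarz. Summing from $j$ to $q-1$ and using \eqref{eq:shell2},
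\[
b_j\lesssim\frac{r^2}Y\,2^{-j}(1+q\beta)+o(2^{-j}).
\]
Now apply Lemma~\ref{lem:remove} with $a=\tau_j$ and $\mathcal A=\{N(\zeta_1)^2\le Y\}$. It gives $\pi_j(\text{not good})\le b_j+o(2^{-j})$. All estimates are uniform over trees. Since $Y=Kr^3$ and $q\le r$, there is an absolute constant $c$ with
\[
\beta\le\frac cK\Big(\frac1r+\beta\Big)+o(1).
\]
Fix $K\ge2c$, large enough also for the earlier steps. Because $\beta$ is finite and $r\to\infty$, we obtain $\beta=o(1)$. In particular $\pi_0(\text{good})=1-o(1)$.

Finally, let $\mathcal A$ be any set of leaves. Lemma~\ref{lem:remove} with $a=0$ and $j=0$ gives
\[
\pi_0(\ell\in\mathcal A)\le\sum_{\ell\in\mathcal A}h_\ell(0)+\beta+o(1).
\]
This proves Lemma~\ref{lem:key}, and with it Theorem~\ref{thm:main}.\qed

\end{document}
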